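# Convergence of an explicit extragradient algorithm for $m$-firm Nash–Cournot models with smooth concave prices: a threshold of order $1/m$

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies the explicit extragradient algorithm, whose self-adaptive step-size depends on a parameter $\mu\in(0,1)$, on Nash–Cournot models with $m$ firms. We assume bounded capacities, convex costs and concave $C^1$ prices with negative derivative. Both subproblems are solved over the capacity box, without inertia. The bifunction need not be pseudomonotone or have a Minty solution. We prove that the algorithm converges from every starting point and every initial step-size if $\mu<2/m$, and that the rate is linear when the price derivatives are Lipschitz. The order $1/m$ is optimal: if $m\ge3$ and $\mu\ge6000/(m-2)$, the algorithm can cycle on a smooth model with firm-specific prices. For every fixed $\mu$ it can also cycle with one common price, provided that $m$ is large. For Lipschitz price derivatives we give a convergent modified rule whose parameter does not depend on $m$. Finally, a price cap can make the original algorithm converge to a point that is not an equilibrium.

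**MSC:** 65K15; 90C33; 91A10; 91B54

**Keywords:** Equilibrium problem; Extragradient method; Self-adaptive step-size; Nash–Cournot model; Best-reply potential

## 1 Introduction

The equilibrium problem (shortly, *EP*) for a bifunction $f$ on a convex set $C$ asks for $x^*\in C$ with $f(x^*,y)\ge0$ for all $y\in C$. Noncooperative games take this form through the bifunction of Nikaidô and Isoda [1]. A standard method for the *EP* is the extragradient method of Flåm and Antipin [2] and Tran et al. [3], which passes from $x_n$ to $y_n$ and then to $x_{n+1}$ by two proximal steps.

Hieu et al. [4] avoided both line searches and Lipschitz-type constants by means of the explicit rule

$$
\lambda_{n+1}=\min\left\{\lambda_n,\ \frac{\mu(\|x_n-y_n\|^2+\|x_{n+1}-y_n\|^2)}{2[f(x_n,x_{n+1})-f(x_n,y_n)-f(y_n,x_{n+1})]_+}\right\}. \tag{1}
$$

Rehman et al. [5] combined this rule with a half-space step and with inertia. Without inertia, every $\mu\in(0,1)$ is admissible for pseudomonotone bifunctions of Lipschitz type. Related methods assume a Minty solution [6] or a weak Minty condition with a restricted constant [7]. The recent methods in [8, 9] are designed for monotone problems.

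The first test problem in [5, Sect. 5.1] is motivated by a Nash–Cournot model in which each firm has its own decreasing affine price. With linear costs and an interior equilibrium, the bifunction of this model is not pseudomonotone as soon as two slopes differ. The same happens for strictly concave prices (Remark 2.1). This suggests a question that, to our knowledge, has not been considered: *for which $\mu$ does rule (1) find the equilibrium of every such market?*

The stability of Cournot equilibria has its own literature. Simultaneous best replies can be unstable for four or more firms [10]. Continuous-time adjustment is studied in [11–13] and no-regret learning in [14]. Small prescribed steps in weighted potential games are treated in [15]. The closest tool to ours is the potential for aggregative games due to Huang, Dubey, Haimanko and Zapechelnyuk, and Jensen (see [16–18]), which is monotone along unilateral best replies. It does not by itself settle the question, because the firms here move simultaneously and rule (1) need not make the step small. The equilibrium can also be computed from a scalar equation [19]; our concern is the behavior of the general-purpose algorithm.

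This paper determines the order of the admissible range of $\mu$. Consider the algorithm with both steps over $C$ and no inertia, on models with convex costs and concave $C^1$ prices with negative derivative. Let $\mu_m\le1$ be the largest number such that every $\mu<\mu_m$ gives convergence for all such $m$-firm models and all initial data. We prove that

$$
\frac2m\le\mu_m\le\frac{6000}{m-2}\quad(m\ge3),\qquad \mu_2=1.
$$

The lower bound rests on a new inequality for the above potential, valid for an extragradient step of any size. The upper bound comes from an explicit cycle in which one large firm hides the overshooting of many small firms from rule (1).

Section 2 describes the model and the potential. Section 3 proves convergence for $\mu<2/m$, and Sect. 4 analyzes a modified rule. Section 5 contains the cycles and an example with a price cap.

## 2 Preliminaries

We write $\|\cdot\|$ and $\|\cdot\|_1$ for the Euclidean and $\ell_1$ norms, $N_K$ for the normal cone of $K$, and $[t]_+=\max\{t,0\}$. For $x\in\mathbb R^m$ put $s(x)=\sum_jx_j$ and $S_j(x)=s(x)-x_j$. The word "between" includes the endpoints.

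**Definition 2.1** (Nash–Cournot model) Each of $m\ge2$ firms chooses an output in a nondegenerate compact interval $C_j\subset[0,\infty)$. Let $C=C_1\times\dots\times C_m$ and $I=s(C)$. If firm $j$ produces $t$ and its rivals produce $S$ in total, its loss is $\phi_j(t,S)=c_j(t)-t\,p_j(t+S)$. The Nash equilibria are the solutions of the *EP* for

$$
f(x,y)=\sum_{j=1}^m\bigl[\phi_j(y_j,S_j(x))-\phi_j(x_j,S_j(x))\bigr]. \tag{2}
$$

**Definition 2.2** The bifunction $f$ is *pseudomonotone* if $f(x,y)\ge0$ implies $f(y,x)\le0$ for $x,y\in C$. A point $z\in C$ is a *Minty solution* if $f(x,z)\le0$ for all $x\in C$.

**Assumption 2.1** Conditions $(A_1)$ and $(A_2)$ hold throughout Sects. 2–4. Condition $(A_3)$ is used only where stated.

- $(A_1)$ Each cost $c_j:\mathbb R\to\mathbb R$ is convex, possibly nonsmooth.
- $(A_2)$ Each price $p_j$ is concave and $C^1$ on $I$, with $p_j'<0$.
- $(A_3)$ Each $p_j'$ is Lipschitz continuous on $I$.

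For $(t,s)\in C_j\times I$ define

$$
g_j(t,s)=-p_j(s)-tp_j'(s),\qquad G_j(t,s)=\partial c_j(t)+N_{C_j}(t)+g_j(t,s).
$$

With $\gamma=\min_j\min_I(-p_j')>0$, we have

$$
g_j(t,s)-g_j(t',s')\ge\gamma(t-t')+\gamma(s-s')\qquad(t\ge t',\ s\ge s'). \tag{3}
$$

Thus $\phi_j(\cdot,S)$, restricted to $C_j$, is convex with subdifferential $G_j(t,t+S)$. Put

$$
\omega_j(r)=\max\{|g_j(t,s)-g_j(t,s')|:t\in C_j,\ s,s'\in I,\ |s-s'|\le r\},\qquad \omega=\sum_j\omega_j .
$$

The function $\omega$ is bounded and nondecreasing, and it tends to $0$ at $0$. Under $(A_3)$ we fix $L>0$ with $\omega(r)\le Lr$.

Let $B_j(s)$ be the unique zero of $G_j(\cdot,s)$, that is, the minimizer of $c_j(t)-tp_j(s)-\frac12t^2p_j'(s)$ on $C_j$. By (3),

$$
v\,(t-B_j(s))\ge\gamma\,(t-B_j(s))^2\qquad\text{for all }v\in G_j(t,s). \tag{4}
$$

The following fact is classical (compare [19]).

**Lemma 2.1** *Each $B_j$ is continuous and nonincreasing, and the model has a unique equilibrium $x^*$.*

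*Proof* For $s'>s$, the set $G_j(B_j(s),s')$ contains a number in $[0,\omega_j(s'-s)]$. Hence (4) gives $0\le B_j(s)-B_j(s')\le\omega_j(s'-s)/\gamma$. A point $x$ is an equilibrium exactly when $x_j=B_j(s(x))$ for all $j$. The function $s-\sum_jB_j(s)$ is continuous and strictly increasing. It is nonpositive at $\min I$ and nonnegative at $\max I$, so it has exactly one zero. □

We write $s^*=s(x^*)$.

*Remark 2.1* Suppose that the costs are linear and $x^*$ is interior, so that $c_j'=p_j(s^*)+x_j^*p_j'(s^*)$. If $p_j(s)=\alpha_j-\beta_js$, substitution in (2) gives

$$
f(x^*+h,x^*)=-\Bigl(\sum_j\beta_jh_j\Bigr)\Bigl(\sum_jh_j\Bigr).
$$

This is positive for some arbitrarily small $h$ unless all $\beta_j$ agree. If the prices are strictly concave, $s(h)=0$ and $h\ne0$ is small, then

$$
f(x^*+h,x^*)=\sum_jx_j^*\bigl[p_j(s^*)-h_jp_j'(s^*)-p_j(s^*-h_j)\bigr]>0 .
$$

In both cases $f$ is not pseudomonotone. It has no Minty solution either, since a Minty solution of a continuous bifunction that is convex in $y$ and vanishes on the diagonal solves the *EP*.

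Next we recall the potential of [16, 17] in a form suited to our purpose. For $t\in C_j$ let

$$
r_j(t)=\max\bigl(\{\min I\}\cup\{s\in I:B_j(s)\ge t\}\bigr).
$$

This function is nonincreasing. For $x\in C$ define

$$
\begin{aligned}
\Phi(x)&=s(x)^2-(s^*)^2-2\sum_j\int_{x_j^*}^{x_j}r_j(t)\,dt\\
&=(s(x)-s^*)^2+2\sum_j\int_{x_j^*}^{x_j}(s^*-r_j(t))\,dt .
\end{aligned} \tag{5}
$$

**Lemma 2.2** *Let $v\in G_j(t,s)$.*

(i) *If $v\le0$, then $r_j\ge s$ to the left of $t$. If $v\ge0$, then $r_j\le s$ to the right of $t$.*

(ii) *If $v=(a-t)/\lambda$ with $a\in C_j$ and $\lambda>0$, then $\int_{a'}^tr_j\ge s\,(t-a')$ for every $a'$ between $a$ and $t$.*

*Proof* By (4), $v\le0$ implies $t\le B_j(s)$, and $v\ge0$ implies $t\ge B_j(s)$. Since $B_j$ is nonincreasing, (i) follows. Integrating (i) gives (ii). □

**Lemma 2.3** *The function $\Phi$ is continuous and nonnegative on $C$ and vanishes only at $x^*$. If $v_j\in G_j(x_j,s(x))$ for all $j$, then*

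$$
\|x-x^*\|_1\le\frac{2\|v\|_1}{\gamma},\qquad\Phi(x)\le\frac{4\|v\|_1^2}{\gamma^2}.
$$

*Proof* Continuity is clear. Since $0\in G_j(x_j^*,s^*)$, Lemma 2.2(i) shows that every integral in the second line of (5) is nonnegative. Suppose $\Phi(x)=0$ and $x\ne x^*$. Then $s(x)=s^*$ and $x_j>x_j^*$ for some $j$, so $s^*>\min I$. For $t>x_j^*=B_j(s^*)$, the definition of $r_j$ then gives $r_j(t)<s^*$. The $j$th integral is therefore positive, a contradiction.

Now put $s=s(x)$. By (4), $|x_j-B_j(s)|\le|v_j|/\gamma$. Each $B_j(s)-x_j^*$ is zero or has the sign of $s^*-s$. Therefore

$$
\sum_j|B_j(s)-x_j^*|\le\Bigl|s-\sum_jB_j(s)\Bigr|\le\|v\|_1/\gamma,
$$

which proves the first estimate.

To the left of $x_j$ we have $r_j\ge s':=s-|v_j|/\gamma$. This is trivial if $s'<\min I$. Otherwise $G_j(x_j,s')$ contains a nonpositive number by (3), and Lemma 2.2(i) applies. Similarly, $r_j\le s+|v_j|/\gamma$ to the right of $x_j$. Using $s^2-(s^*)^2\le2s(s-s^*)$, we obtain

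$$
\Phi(x)\le2\sum_j\int_{x_j^*}^{x_j}(s-r_j)\le\frac2\gamma\sum_j|v_j|\,|x_j-x_j^*|\le\frac{4\|v\|_1^2}{\gamma^2}.\qquad\square
$$

## 3 Explicit iterative algorithm for a class of Nash–Cournot models

In this section we analyze the algorithm of [4] for the bifunction (2). Each subproblem splits into $m$ scalar problems, one for each firm.

---

**Algorithm 1** Explicit iterative algorithm

**Initialization:** Take $x_0\in C$, $\lambda_0>0$ and $\mu\in(0,1)$. For $n\ge0$ repeat the following steps.

**Step 1:** $y_n=\arg\min\{\lambda_nf(x_n,y)+\frac12\|x_n-y\|^2:y\in C\}$.

**Step 2:** $x_{n+1}=\arg\min\{\lambda_nf(y_n,y)+\frac12\|x_n-y\|^2:y\in C\}$.

**Step 3:** Put $D_n=f(x_n,x_{n+1})-f(x_n,y_n)-f(y_n,x_{n+1})$. Define $\lambda_{n+1}$ by (1) if $D_n>0$, and set $\lambda_{n+1}=\lambda_n$ otherwise.

---

*Remark 3.1* Algorithm 1 of [5] uses a half-space in Step 2. It produces the same iterates when the capacities are imposed by an exact penalty. Indeed, extend $\phi_j(\cdot,S)$ convexly to $\mathbb R$ by $\phi_j(P_{C_j}t,S)+K\operatorname{dist}(t,C_j)$, where $P_{C_j}$ is the projection and $K$ is large. The proximal points of points of $C$ do not change. With feasible set $\mathbb R^m$ and the subgradient $(x_n-y_n)/\lambda_n$, the half-space is all of $\mathbb R^m$. We do not treat active half-space constraints or inertia.

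For a fixed iteration we write $x,y,z,\lambda,D$ for $x_n,y_n,x_{n+1},\lambda_n,D_n$, and

$$
\delta=y-x,\qquad e=z-y,\qquad\sigma=s(\delta),\qquad E=s(e).
$$

The optimality conditions of Steps 1 and 2 are

$$
-\frac{\delta_j}{\lambda}\in G_j\bigl(y_j,\,s(x)+\delta_j\bigr),\qquad-\frac{\delta_j+e_j}{\lambda}\in G_j\bigl(z_j,\,s(x)+\sigma+e_j\bigr). \tag{6}
$$

We call the second arguments in (6) the totals *perceived* by firm $j$. They belong to $I$.

**Lemma 3.1** *The number $e_j$ lies between $0$ and $\delta_j-\sigma$, and $|e_j|\le\lambda\,\omega_j(|\delta_j-\sigma|)$.*

*Proof* Let $e_j>0$. Subtract the inclusions (6) and use the monotonicity of $\partial c_j+N_{C_j}$ and of $g_j(\cdot,s)$. This gives

$$
0<e_j/\lambda\le g_j(y_j,s(x)+\delta_j)-g_j(y_j,s(x)+\sigma+e_j).
$$

By (3), $\sigma+e_j<\delta_j$, and both assertions follow. The case $e_j<0$ is symmetric. □

**Lemma 3.2** *We have*

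$$
\|e\|^2\le\lambda D,\qquad D\le\|e\|\,\omega(\sqrt m\|\delta\|),\qquad\|e\|_1\le\lambda\,\omega(\sqrt m\|\delta\|). \tag{7}
$$

*Proof* Optimality in Steps 1 and 2 and convexity give

$$
\lambda[f(x,z)-f(x,y)]\ge\langle x-y,z-y\rangle,\qquad-\lambda f(y,z)\ge\langle x-z,y-z\rangle .
$$

Their sum is the first inequality. The costs cancel in $D$, so that

$$
D=\sum_j\int_{y_j}^{z_j}\bigl[g_j(t,t+S_j(x))-g_j(t,t+S_j(y))\bigr]dt. \tag{8}
$$

Since $|S_j(y)-S_j(x)|=|\sigma-\delta_j|\le\sqrt m\|\delta\|$, the other two inequalities follow from (8) and Lemma 3.1. □

The next lemma accounts for the simultaneous moves of the firms.

**Lemma 3.3** *Let $J$ be the set of $j$ for which $\delta_j$ lies between $0$ and $\sigma$. Then*

$$
\sigma^2\le\|\delta\|^2+\|e\|^2+2\sum_{j\in J}\delta_j(\sigma-\delta_j+e_j). \tag{9}
$$

*Proof* We use only that $\sigma=\sum_j\delta_j$ and that $e_j$ lies between $0$ and $\delta_j-\sigma$. The case $\sigma=0$ is trivial. Dividing $\delta$ and $e$ by $\sigma$, we may assume $\sigma=1$. The right side of (9) minus the left side is then $\sum_ja_j$, where

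$$
a_j=\begin{cases}\delta_j(\delta_j-1)+e_j^2,&\delta_j\notin[0,1],\\ \delta_j(1-2\delta_j)+(\delta_j+e_j)^2,&\delta_j\in[0,1].\end{cases}
$$

Let $d(t)=\operatorname{dist}(t,\frac12\mathbb Z)$ and $\chi(t)=d(t)(1-2d(t))$. The map $d\mapsto d(1-2d)$ is increasing and concave on $[0,\frac14]$ and vanishes at $0$. Hence $\chi$ is subadditive. It is also even and $\frac12$-periodic, satisfies $0\le\chi\le d$, and equals $t(1-2t)$ on $[0,\frac12]$.

Put $P=\{j:\frac12<\delta_j\le1\}$. We have $a_j\ge|\delta_j|$ if $\delta_j<0$, and $a_j\ge\delta_j-1$ if $\delta_j>1$. Consequently

$$
a_j\ge\chi(\delta_j)\ge0\qquad(j\notin P).
$$

For $j\in P$ we have $\delta_j+e_j\ge2\delta_j-1>0$, and so

$$
a_j\ge-(2\delta_j-1)(1-\delta_j)=-\chi(\delta_j)\ge-\bigl(\delta_j-\tfrac12\bigr).
$$

If $P$ is empty, we are done. If $P=\{i\}$, then

$$
\chi(\delta_i)=\chi\Bigl(\sum_{j\ne i}\delta_j\Bigr)\le\sum_{j\ne i}\chi(\delta_j),
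$$

so $\sum_ja_j\ge0$. If $P$ has at least two elements, then

$$
\sum_{\delta_j<0}a_j\ge\sum_{\delta_j<0}|\delta_j|\ge\sum_{j\in P}\delta_j-1\ge\sum_{j\in P}\bigl(\delta_j-\tfrac12\bigr),
$$

and again $\sum_ja_j\ge0$. □

We can now prove the main estimate. It involves neither the step-size nor any constant of the model.

**Lemma 3.4** *For every $\lambda_n>0$, Steps 1 and 2 give*

$$
\Phi(x_{n+1})\le\Phi(x_n)-\|x_n-y_n\|^2-\|x_{n+1}-y_n\|^2+\bigl(s(x_{n+1})-s(y_n)\bigr)^2. \tag{10}
$$

*Proof* By (5),

$$
\Phi(z)-\Phi(x)=(\sigma+E)^2-2\sum_jT_j,\qquad T_j=\int_{x_j}^{z_j}(r_j(t)-s(x))\,dt .
$$

For $j\in J$, apply Lemma 2.2(ii) to the second inclusion in (6):

$$
T_j\ge(\delta_j+e_j)(\sigma+e_j)=\delta_j^2+e_j(\sigma+e_j)+\delta_j(\sigma-\delta_j+e_j).
$$

For $j\notin J$, the numbers $\delta_j$ and $\delta_j-\sigma$ have the same sign. By Lemma 3.1, $y_j$ then lies between $x_j$ and $z_j$. We apply Lemma 2.2(ii) with the first inclusion from $x_j$ to $y_j$, and with the second from $y_j$ to $z_j$. This gives

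$$
T_j\ge\delta_j^2+e_j(\sigma+e_j).
$$

Summing over $j$, we obtain

$$
\Phi(z)-\Phi(x)\le\sigma^2+E^2-2\|\delta\|^2-2\|e\|^2-2\sum_{j\in J}\delta_j(\sigma-\delta_j+e_j). \tag{11}
$$

Combining (9) and (11) proves (10). □

**Theorem 3.1** *Assume $(A_1)$, $(A_2)$ and $0<\mu<2/m$. For every $x_0\in C$ and $\lambda_0>0$, the sequences $\{x_n\}$ and $\{y_n\}$ of Algorithm 1 converge to $x^*$. If $(A_3)$ also holds, the convergence is R-linear.*

*Proof* By (7), $E^2\le m\|e\|^2\le m\lambda_nD_n$. Thus (1) and (10) give

$$
\Phi(x_{n+1})\le\Phi(x_n)-\Bigl(1-\frac{m\mu\lambda_n}{2\lambda_{n+1}}\Bigr)\Delta_n^2, \tag{12}
$$

where $\Delta_n^2=\|x_n-y_n\|^2+\|x_{n+1}-y_n\|^2$. Moreover, the total perceived by firm $j$ in Step 2 differs from $s(z)$ by $|E-e_j|\le\sqrt m\|e\|$. By (6), there is a vector $v^n$ with $v^n_j\in G_j(x_{n+1,j},s(x_{n+1}))$ and

$$
\|v^n\|_1\le\sqrt{2m}\,\Delta_n/\lambda_n+\omega(\sqrt m\,\Delta_n). \tag{13}
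$$

Fix $\rho\in(m\mu/2,1)$ and put $\epsilon=1-m\mu/(2\rho)$. If $\lambda_{n+1}\ge\rho\lambda_n$, then

$$
\Phi(x_{n+1})\le\Phi(x_n)-\epsilon\Delta_n^2. \tag{14}
$$

At every other index, (7) and (10) give $\Phi(x_{n+1})\le\Phi(x_n)+\lambda_n^2(\sup\omega)^2$. The step-sizes at those indices decrease geometrically, so the increases of $\Phi(x_n)$ are summable. Since $\Phi\ge0$, the limit of $\Phi(x_n)$ exists.

Next we show that $\liminf\Delta_n/\lambda_n=0$. If $\lim\lambda_n>0$, then (14) holds for all large $n$, and $\Delta_n\to0$. If $\lambda_n\to0$, then $\lambda_{n+1}<\lambda_n$ for infinitely many $n$. At these indices,

$$
2\mu\|\delta\|\|e\|\le\mu\Delta_n^2<2\lambda_nD_n\le2\lambda_n\|e\|\,\omega(\sqrt m\|\delta\|).
$$

Hence $\|\delta\|\le\lambda_n\omega(\sqrt m\|\delta\|)/\mu$. Since $\omega$ is bounded, $\delta\to0$ along these indices. The same inequality and (7) then give $\Delta_n/\lambda_n\to0$ along them.

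By (13) and Lemma 2.3, the limit of $\Phi(x_n)$ is $0$. Since $C$ is compact and $\Phi$ vanishes only at $x^*$, we get $x_n\to x^*$. Also $y_n-x_n\to0$. This was shown above if $\lim\lambda_n>0$, and otherwise it follows from $\frac12\|y_n-x_n\|^2\le-\lambda_nf(x_n,y_n)$.

Finally, assume $(A_3)$. By (7), $2D_n\le\sqrt mL\Delta_n^2$, so $\lambda_n\ge\min\{\lambda_0,\mu/(\sqrt mL)\}$. Thus (14) holds for large $n$, and (13) gives $\|v^n\|_1=O(\Delta_n)$. By Lemma 2.3, there is $K>0$ such that

$$
\max\{\Phi(x_{n+1}),\ \|x_{n+1}-x^*\|^2,\ \Delta_n^2\}\le K\bigl(\Phi(x_n)-\Phi(x_{n+1})\bigr)
$$

for large $n$. Therefore $\Phi(x_{n+1})\le\frac K{K+1}\Phi(x_n)$, and both sequences converge R-linearly. □

*Remark 3.2* Inequality (12) has the form of [5, Lemma 3.3], with $\Phi$ in place of the squared distance and $m\mu/2$ in place of $\mu$. For a duopoly, the whole range $\mu\in(0,1)$ is retained. The value $\mu=0.11$ used in [5, Sect. 5.1] is covered for up to 18 firms.

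## 4 Modified explicit iterative algorithm for a class of Nash–Cournot models

By (10), only the change in total output during Step 2 can increase $\Phi$. Rule (1) controls this change through the Euclidean norm, which costs the factor $m$. The following rule measures it directly and needs no values of $f$.

---

**Algorithm 2** Modified explicit iterative algorithm

**Initialization:** Take $x_0\in C$, $\lambda_0>0$ and $\nu\in(0,1/\sqrt5)$.

**Steps 1 and 2:** As in Algorithm 1.

**Step 3:** Put $\theta_n=\|y_n-x_n\|+|s(y_n)-s(x_n)|$ and

$$
\lambda_{n+1}=\lambda_n\min\Bigl\{1,\ \frac{\nu\,\theta_n}{|s(x_{n+1})-s(y_n)|}\Bigr\},
$$

with $\lambda_{n+1}=\lambda_n$ if the denominator vanishes.

---

**Lemma 4.1** *For every $\lambda_n>0$, Steps 1 and 2 give*

$$
\Phi(x_{n+1})\le\Phi(x_n)-\tfrac15\theta_n^2+\bigl(s(x_{n+1})-s(y_n)\bigr)^2 .
$$

*Proof* Since $\delta_j(\sigma-\delta_j)<0$ for $j\notin J$, we have $\sum_{j\in J}\delta_j(\sigma-\delta_j)\ge\sigma^2-\|\delta\|^2$. Hence (11) yields

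$$
\Phi(z)-\Phi(x)\le E^2-\sigma^2-2\|e\|^2+2\|\delta\|\|e\| .
$$

Average this inequality with (10) and use $\|\delta\|\|e\|\le\frac16\|\delta\|^2+\frac32\|e\|^2$. We obtain

$$
\Phi(z)-\Phi(x)\le E^2-\tfrac12\sigma^2-\tfrac13\|\delta\|^2\le E^2-\tfrac15(|\sigma|+\|\delta\|)^2.\qquad\square
$$

**Theorem 4.1** *Under $(A_1)$–$(A_3)$, for any number of firms, the sequences $\{x_n\}$ and $\{y_n\}$ of Algorithm 2 converge R-linearly to $x^*$. Moreover, $\lambda_n\ge\min\{\lambda_0,\nu/L\}$.*

*Proof* Since $|\delta_j-\sigma|\le\theta_n$, Lemma 3.1 gives $|E|\le\|e\|_1\le\lambda_nL\theta_n$. This proves the bound on $\lambda_n$, and so $\lambda_n/\lambda_{n+1}\to1$. By Step 3, $|E|\le\nu\theta_n\lambda_n/\lambda_{n+1}$. As $\nu^2<\frac15$ and $\Delta_n\le(1+\lambda_0L)\theta_n$, Lemma 4.1 gives (14) for some $\epsilon>0$ and all large $n$. Estimate (13) is unchanged, and the final argument in the proof of Theorem 3.1 applies. □

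*Remark 4.1* The order $1/L$ is also the limit for constant steps. Take $m\ge4$ identical firms with price $\alpha-\beta s$, linear costs and an interior equilibrium, so that $L=m\beta$. One iteration multiplies a small common deviation from $x^*$ by

$$
1-\frac{(m+1)\lambda\beta\,\bigl(1-(m-3)\lambda\beta\bigr)}{(1+2\lambda\beta)^2}.
$$

This factor exceeds $1$ when $\lambda L>m/(m-3)$.

## 5 Counterexamples

We construct cycles in a simpler game and then transfer them to a market. Let $X=X_1\times\dots\times X_m$, where each $X_j$ is a nondegenerate compact interval with $0$ as an endpoint. Let $Q_j=w_jR_j+q_j$, where $w_j>0$, $q_j\in\mathbb R$, and $R_j\in C^\infty(\mathbb R)$ is nondecreasing. The *auxiliary game* on $X$ has the losses $\phi_j(t,S)=\int_0^{t+S}Q_j$. Formulas (6) and (8) hold for it with $c_j=0$ and $g_j(t,s)=Q_j(s)$.

We say that Algorithm 1 *cycles* on a model if, for $\lambda_0=1$ and all $x_0$ in a nonempty relatively open subset of $C$, we have $\lambda_n\equiv1$ and $\{x_n\}$ is eventually periodic and not convergent.

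**Lemma 5.1** *Run Steps 1 and 2 on the auxiliary game with $\lambda_n\equiv1$ and $x_0=0$. Suppose that for some $N$:*

(a) *$2D_n<\mu\|x_n-y_n\|^2$ for $0\le n\le N$;*

(b) *for each $j$, the number $Q_j(S_j(y_N))-x_{N,j}$ is positive if $0=\min X_j$ and negative if $0=\max X_j$.*

*Then Algorithm 1 cycles on an $m$-firm model satisfying $(A_1)$–$(A_3)$, with increasing linear costs and positive $C^\infty$ prices. If all $R_j$ coincide, so do the prices.*

*Proof* Put $W=\sum_jw_j$ and choose $K$ with $R_j+K\ge1$ on $s(X)$ for all $j$. For large $T$ and $A$ define

$$
C_j=Tw_j+X_j,\qquad p_j(s)=A-\frac1T\int_0^{s-TW}(R_j+K),\qquad c_j(t)=(A-w_jK+q_j)\,t .
$$

This model has the stated properties. At output $Tw_j+\xi$ and total $TW+\bar s$, the marginal loss of firm $j$ is

$$
c_j'+g_j=Q_j(\bar s)+\frac1T\Bigl[\xi\,(R_j(\bar s)+K)+\int_0^{\bar s}(R_j+K)\Bigr]=Q_j(\bar s)+O(1/T),
$$

uniformly on $X_j\times s(X)$.

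A uniform change of size $\eta$ in a marginal loss moves the proximal point with step $1$ by at most $\eta$. Proximal points also depend continuously on the current outputs. Hence, as $T\to\infty$ and $x_0-Tw\to0$, the first $N+1$ iterations with step $1$, translated by $-Tw$, converge to those of the auxiliary game. By (8), so do the numbers $D_n$.

The number in (b) is the derivative at $0$ of the objective of firm $j$ in Step 2. The strict inequalities in (a) and (b) therefore persist for a fixed large $T$ and all $x_0\in C$ near the vertex $Tw$. They give $\lambda_1=\dots=\lambda_{N+1}=1$ and $x_{N+1}=Tw$ exactly. Since this applies to $x_0=Tw$ itself, the sequence is periodic from index $N+1$ on. Finally, (a) and (7) give $\|e\|<\|\delta\|$, so consecutive iterates differ. □

### 5.1 The order $1/m$ is optimal

**Theorem 5.1** *Let $m\ge3$ and $6000/(m-2)\le\mu<1$. Then Algorithm 1 cycles on an $m$-firm model satisfying $(A_1)$–$(A_3)$, with linear costs and smooth firm-specific prices.*

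*Proof* Divide the firms into three groups of sizes $k_1$, $k_2$ and $k_3=1$, where $k_1,k_2\ge(m-2)/2\ge3000/\mu$. A firm $j$ of group $i$ has $X_j=[0,\kappa_i/k_i]$ and $Q_j=R^{(i)}/k_i$. Here $R^{(i)}$ is smooth and nondecreasing, equal to $-u_i$ for $s\le\tau_i-\frac14$ and to $d_i$ for $s\ge\tau_i+\frac14$. The data are given in Table 1.

**Table 1** Data of the auxiliary game

| Group $i$ | $\kappa_i$ | $u_i$ | $d_i$ | $\tau_i$ |
|---|---|---|---|---|
| 1 | 192 | 32 | 161 | 191.5 |
| 2 | 76 | 76 | 38 | 115.5 |
| 3 | 19 | 7 | 7 | 157 |

Firms in the same group behave identically, so we record group totals. In either step, the total of group $i$ moves from its value at $x_n$ and is then truncated to $[0,\kappa_i]$. The move is $+u_i$ if the perceived total is at most $\tau_i-\frac14$, and $-d_i$ if it is at least $\tau_i+\frac14$. Table 2 lists the resulting orbit.

**Table 2** One period of the orbit

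| $n$ | $x_n$ | $s(x_n)$ | $y_n$ | $s(y_n)$ | $x_{n+1}$ |
|---|---|---|---|---|---|
| 0 | (0, 0, 0) | 0 | (32, 76, 7) | 115 | (32, 76, 7) |
| 1 | (32, 76, 7) | 115 | (64, 76, 14) | 154 | (64, 38, 14) |
| 2 | (64, 38, 14) | 116 | (96, 0, 19) | 115 | (96, 76, 19) |
| 3 | (96, 76, 19) | 191 | (128, 38, 12) | 178 | (128, 38, 12) |
| 4 | (128, 38, 12) | 178 | (160, 0, 5) | 165 | (160, 0, 5) |
| 5 | (160, 0, 5) | 165 | (192, 0, 0) | 192 | (0, 0, 0) |

It suffices to check that these points satisfy (6). For a firm in group 1 or 2, the perceived totals differ from $s(x_n)$ in Step 1, and from $s(y_n)$ in Step 2, by at most $192/3000<\frac14$. All listed totals are at distance at least $\frac12$ from $\tau_1$ and $\tau_2$. The single firm perceives $7,122,121,184,171,160$ in Step 1 and $s(y_n)$ in Step 2. Comparison with the thresholds gives exactly the listed moves.

The single firm moves by at least $5$ in every Step 1, so $\|x_n-y_n\|^2\ge25$. Its outputs in $y_n$ and $x_{n+1}$ agree, so it contributes nothing to (8). In each row, $y_n$ and $x_{n+1}$ differ in at most one group, by at most $192$ in total. Since $u_i+d_i\le193$, (8) gives

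$$
2D_n\le\frac{2\cdot192\cdot193}{\min\{k_1,k_2\}}\le\frac{74112}{3000}\,\mu<25\mu .
$$

This is condition (a) with $N=5$. The numbers in (b) are $1/k_1$, $38/k_2$ and $2$, all positive. Lemma 5.1 completes the proof. □

### 5.2 A model with a common price

**Theorem 5.2** *For every $\mu\in(0,1)$ and all sufficiently large $m$, Algorithm 1 cycles on an $m$-firm model satisfying $(A_1)$–$(A_3)$, with linear costs and one smooth price common to all firms.*

*Proof* Fix a positive integer $M$ with $\mu M^2>4$. Put $N=16M$, $k=m-2$ and $\varepsilon=k^{-1/3}$. Below, $o(1)$ refers to $k\to\infty$. Let $R$ be smooth and nondecreasing, with

$$
R(s)=1+\varepsilon s\quad(s\ge-N-\tfrac14),\qquad R(s)=-N-1\quad(s\le-N-\tfrac34).
$$

Firms $j=1,2$ have $X_j=[-1,0]$ and $Q_j=R-1+\varepsilon h_j$, where $h_1=8M+\frac34$ and $h_2=6M$. The other $k$ firms, which we call small, have $X_j=[-(N+2)/k,0]$ and $Q_j=R/k$.

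Let $\pi_j(n)=\frac12n[2h_j-1-n]_+$, so that $\pi_j(n+1)=[\pi_j(n)-(n+1-h_j)]_+$. We claim that for $0\le n\le N$ and $j=1,2$,

$$
\begin{gathered}
s(x_n)=-n+o(1),\qquad s(y_n)=-n-1+o(1),\\
x_{n,j}=-\varepsilon\bigl(\pi_j(n)+o(1)\bigr),\qquad y_{n,j}-x_{n,j}=\varepsilon\bigl(\min\{n-h_j,\pi_j(n)\}+o(1)\bigr).
\end{gathered} \tag{15}
$$

To see this, first solve (6) with $R(s)$ replaced by $1+\varepsilon s$. A small firm moves from $x_n$ by $-(1+o(1))/k$ in either step. Before truncation at $0$, firm $j\le2$ moves by $\varepsilon(n-h_j+o(1))$ in Step 1 and by $\varepsilon(n+1-h_j+o(1))$ in Step 2. This gives (15) by induction. Up to and including Step 1 of iteration $N$, all perceived totals are at least $-N+o(1)$. The replacement of $R$ therefore changes nothing, and the claim holds.

We have $\pi_1(n)\ge4M$ for $1\le n\le N$, and $|n-h_1|\ge M$ unless $7M<n\le9M$. In that remaining range, $n-h_2\ge M$ and $\pi_2(n)\ge M$. Hence

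$$
\|x_n-y_n\|\ge(M+o(1))\,\varepsilon\qquad(0\le n\le N).
$$

Since $N-h_j>\pi_j(N)$, we have $y_{N,1}=y_{N,2}=0$ for large $k$. Also $S_j(y_N)=-N-1+o(1)$ for every firm. The numbers in (b) are thus $-N-2+o(1)$ for $j\le2$ and $(-1+o(1))/k$ for the small firms. So (b) holds, and $x_{N+1}=0$.

It remains to estimate (8). As $-N-1\le R\le1$ on $(-\infty,0]$, the small firms together contribute at most $(N+2)^2/k=o(\varepsilon^2)$. Firms 1 and 2 contribute nothing for $n=N$. For $n<N$, both $|e_j|$ and the absolute value of their integrand are at most $\varepsilon|\sigma-\delta_j|=(1+o(1))\varepsilon$. Thus $2D_n\le(4+o(1))\varepsilon^2$, and (a) holds for large $k$. Lemma 5.1 applies with $R_j=R$ for all $j$. □

### 5.3 A duopoly with a price cap

Theorem 3.1 allows nonsmooth costs, but differentiability of the prices cannot be dropped. Let $C=[0,3]\times[0,11]$, $c_1(t)=4t$, $c_2(t)=5t$ and

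$$
p_1(s)=p_2(s)=\min\{6-\eta(s-10),\ 16-s\},\qquad0\le\eta\le\tfrac1{10}.
$$

For $\eta=0$ this is a price cap. For $\eta>0$ the price is strictly decreasing, and $(A_2)$ fails only at the kink $s=10$.

**Proposition 5.1** *On this model, for every $\mu\in(0,1)$ and $\lambda_0>0$, Algorithm 1 started at $x_0=(1,9)$ converges to a point that is not an equilibrium.*

*Proof* Suppose $x_n=(t_n,10-t_n)$ with $1\le t_n<2$. The marginal loss of firm 1 at $t>t_n$ is $2t-t_n-2$. In Step 1 it therefore raises its output by

$$
d_n=\frac{\lambda_n(2-t_n)}{1+2\lambda_n}.
$$

When firm 2 produces $t\in[8,9]$ and the total is $10$, the subdifferential of its loss is $[\eta t-1,t-1]\supset[0,1]$. So firm 2 does not move in Step 1, and firm 1 repeats its move in Step 2. Since $d_n/\lambda_n\in[0,1]$, firm 2 lowers its output by exactly $d_n$ in Step 2. Thus $x_{n+1}$ has the same form, with $t_{n+1}=t_n+d_n<2$.

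Here $\|\delta\|=\|e\|=d_n$. The inequality $\|e\|^2\le\lambda_nD_n$ used only convexity, so (1) gives $\lambda_{n+1}\le\mu\lambda_n$. Moreover,

$$
2-t_{n+1}=(2-t_n)\frac{1+\lambda_n}{1+2\lambda_n}\ge(2-t_n)\exp(-\lambda_n).
$$

Hence $t_n$ increases to a limit $\bar t\le2-\exp(-\lambda_0/(1-\mu))<2$. At $(\bar t,10-\bar t)$, the right derivative of the loss of firm 1 is $\bar t-2<0$. This point is therefore not an equilibrium. □

## 6 Conclusion

On Nash–Cournot models satisfying $(A_1)$ and $(A_2)$, the explicit extragradient algorithm converges without pseudomonotonicity when $\mu<2/m$, and the order $1/m$ cannot be improved. Under $(A_3)$, monitoring the total output removes the dependence of the parameter on $m$. We have not determined the best constant in the threshold, or its order when the prices are common or affine. The versions of [5] with inertia or with active half-space constraints also remain open for these models.
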